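# The Price of Inference-Level Memory: A Tight Speed–Memory Trade-off for Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimizers such as MeZO and FZOO evaluate a few perturbed models on each minibatch and store little besides the parameters. Must this economy of memory cost speed? We prove that it must, already for least squares with Gaussian features, and we determine the cost. Consider any randomized optimizer that keeps $M$ bits between steps and receives, at each step, the exact losses of up to $d^{1-\delta}$ points on a fresh minibatch of polynomial size. With $\tilde O(d^2)$ bits, it can reach loss $\varepsilon$ in $\mathrm{poly}(d)\log(1/\varepsilon)$ steps. For every budget between $\tilde O(d)$ and $d^{2-\delta}$ bits, the optimal number of steps at high accuracy is
$$\exp\Big(\Theta\big(\sqrt{\log(1/\varepsilon)\,\log d}\,\big)\Big).$$
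The gap is superpolynomial and can reach $\exp(d^{\Omega(\delta)})$. The matching algorithm recomputes a dense preconditioner instead of storing it. We also determine how the exponent falls as the minibatch grows.

## 1 Introduction

Memory is the main reason to fine-tune a large model with forward passes alone. MeZO [2] updates the weights in place and regenerates its perturbations from seeds, but it needs many steps. FZOO, by Dang et al. [1], evaluates a batch of perturbations on one minibatch and rescales the update by the spread of their losses. It is much faster in experiments at the same memory. Its authors ask whether ZO methods must trade speed against memory, and they expect that they need not.

Better perturbations, step sizes or compressed preconditioners might each remove part of the slowdown. An answer therefore has to cover all such designs at once. **How many steps does the best batched ZO optimizer need when it can keep only $M$ bits?**

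We answer this question for least squares under the access that FZOO uses: several loss values on a shared minibatch. Write $d$ for the number of parameters, $B$ for the minibatch size and $\ell=\log(1/\varepsilon)$. Logarithms are to base 2. The answer is governed by
$$\Phi=\frac{\ell}{\sqrt{\ell\log d}+\log B}.\tag{1}$$
Our contributions are as follows.

1. **A superpolynomial lower bound.** With $d^{2-\delta}$ bits and $d^{1-\delta}$ forward passes per step, every optimizer needs $d^{\Omega(\delta\Phi)}$ steps (Section 3.4). The losses are exact real numbers, and the only noise comes from sampling the minibatch.
2. **A matching algorithm.** One forward pass per step and $O(d\ell^2)$ bits suffice for $d^{O(1+\Phi)}$ steps (Sections 3.2 and 3.3).
3. **A memory threshold at $d^2$.** With $\tilde O(d^2)$ bits, $O(d^4\ell\log d)$ steps suffice. Reducing this memory by a polylogarithmic factor can make the number of steps superpolynomial (Section 4).

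## 2 Related Works

**Zeroth-order optimizers.** Nesterov and Spokoiny [5] give the classical analysis of random-direction methods. HiZOO [3] adds a diagonal preconditioner to MeZO, and Ye and Luo [4] analyze normalization by the loss spread. Nearly quadratic lower bounds for convex optimization from exact values were recently proved in [6, 7]. Those bounds hold at every memory size, so they do not give a trade-off.

**Memory–query trade-offs.** Woodworth and Srebro [8] asked how memory affects first-order convex optimization. Marsden et al. [9] proved the first trade-off, which was strengthened in [10, 11] and most recently by Menart, Nikolov and Shamir [12]. These separations are polynomial in $d$. They concern nonsmooth functions and an exact gradient oracle, which is stronger than ours. Blanchard [13] and Yu and Blanchard [14] obtain exponential separations for feasibility problems, where the adversary designs a separation oracle. In our setting, the data distribution fixes the law of every reply. We know of no earlier superpolynomial memory–query separation for minimizing a convex loss from its values.

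**Learning with bounded memory.** Raz [15] proved an exponential memory–sample trade-off for parity learning. For regression with fully visible isotropic Gaussian examples and subquadratic memory, Sharan, Sidford and Valiant [16] proved a lower bound of $\Omega(d\log\log(1/\varepsilon))$ samples, recently improved to $\Omega(d\log(1/\varepsilon))$ [17]. They also asked whether such memory forces a polynomial dependence on the condition number.

**Techniques we build on.** The principle that each approximate null vector of a random matrix costs about $d$ bits comes from [9]. Multiplying that cost across nested levels is the idea of [13]. Exposing a Gaussian matrix along adaptive directions is standard; see [18]. Our new ingredients are a measure of progress in the geometry of the loss and a simulation showing that minibatch noise hides the unexplored directions of each level. Our algorithm combines a chain of regularized preconditioners, as in [19], with the randomly shifted rounding of Saks and Zhou [20] and the trace method for determinants [21].

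## 3 Methods

Section 3.1 defines the model. Sections 3.2 and 3.3 give the algorithm, Section 3.4 gives the lower bound, and Section 3.5 combines them. All proofs are in the appendices.

### 3.1 Preliminaries

An *instance* is a pair $(H,\theta^*)$ with $0\preceq H\preceq I_d$ and $\|\theta^*\|\le1$. An example is $x\sim\mathcal N(0,H)$ with label $y=\langle x,\theta^*\rangle$. For a minibatch $\mathcal B$ of $B$ independent examples, set
$$L(\theta;\mathcal B)=\frac1B\sum_{(x,y)\in\mathcal B}(\langle x,\theta\rangle-y)^2,\qquad L(\theta)=(\theta-\theta^*)^\top H(\theta-\theta^*).$$

**Definition 3.1 (Batched ZO optimizer).** An $(M,N,B)$-optimizer has a read-only random seed $\omega$ and a state $\mu_t\in\{0,1\}^M$, with $\mu_1=0$. At step $t$:

- It chooses $N$ points of $\mathbb R^d$ as a function of $(t,\mu_t,\omega)$.
- It receives their exact losses on one fresh minibatch of size $B$.
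- It computes $\mu_{t+1}$ from these losses and $(t,\mu_t,\omega)$.

After $T$ steps it outputs $\hat\theta$, a function of $(\mu_{T+1},\omega)$. All these maps are arbitrary measurable functions. Let $T^*=T^*(d,\varepsilon,M,N,B)$ be the least $T$ for which some optimizer achieves $L(\hat\theta)\le\varepsilon$ with probability at least $2/3$ on every instance.

This model includes finite-precision implementations of MeZO, FZOO, FZOO-R, ZO-Adam and HiZOO. It also includes low-rank and factored preconditioners.

### 3.2 Recomputed Preconditioning

Let $p=d+1$ and $G=[I,-\theta^*]^\top H[I,-\theta^*]$. Then $0\preceq G\preceq2I$, and $L(\theta)=z^\top Gz$ for $z=(\theta,1)$.

**Motivation.** A forward pass measures $z^\top Gz$ with a *relative* error. Small eigenvalues are therefore expensive to measure in the original basis. They become cheap in a basis that has already whitened the large eigenvalues. Algorithm 1 builds such a basis in stages, resolving $b$ more bits of the spectrum at each stage. Floors act entrywise.

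> **Algorithm 1: Recomputed Preconditioning**
>
> **Require:** accuracy $\varepsilon$, integer $b\ge1$.
>
> 1. Set $J=\lceil\log(32p/\varepsilon)/b\rceil$, $\lambda_j=4\cdot2^{-bj}$, $a=b+\lceil\log(20p)\rceil$, $\gamma=2^{-a}$ and $Q=100Jp^2$.
> 2. Set $P_0=I_p/2$. Draw $\xi_0,\dots,\xi_{J-1}$ independently and uniformly from $\{0,1/Q,\dots,(Q-1)/Q\}$.
> 3. For $j=0,\dots,J-1$, define:
>    - $X_j=P_j^\top(G+\lambda_{j+1}I)P_j$;
>    - $R_j=\gamma\lfloor X_j/\gamma+\xi_j\mathbf 1\mathbf 1^\top\rfloor$;
>    - $U_j$, the upper triangular matrix with positive diagonal and $U_j^\top R_jU_j=I$;
>    - $P_{j+1}=P_j\cdot\gamma\lfloor U_j/\gamma\rfloor$.
> 4. Take a column $z$ of $P_J$ with largest $|z_p|$. Return $\hat\theta=(z_1,\dots,z_d)/z_p$.

**Proposition 3.2.** For every $j$,
$$\tfrac12I\preceq P_j^\top(G+\lambda_jI)P_j\preceq2I,\tag{2}$$
and $L(\hat\theta)\le\varepsilon$. Both conclusions remain true if each $R_j$ is replaced by any symmetric matrix within $\gamma$ of $X_j$ entrywise.

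### 3.3 Memory-Efficient Implementation

Entries of $X_j$ can be estimated by forward passes. With quadratic memory, we estimate each entry once and store the matrices. With near-linear memory, we store no matrix. We rebuild a column of $P_j$ recursively whenever it is needed, using new minibatches. The shifts $\xi_j$ make all these noisy recomputations agree exactly, with high probability.

**Theorem 3.3 (Upper bounds).** Let $d\ge2$, $\log d\le\ell\le d$ and $N,B\ge1$. There is an absolute constant $C$ such that:

(a) if $M\ge Cd^2\ell\log d$, then $T^*\le Cd^2\ell\,\lceil d^2\log d/B\rceil$;

(b) if $M\ge Cd\ell^2$, then $T^*\le d^{C(1+\Phi)}$.

### 3.4 Necessity of Recomputation

**Theorem 3.4 (Lower bound).** Let $J,\Gamma\ge2$ be integers and let $M\ge d$. Suppose that
$$100\,\Gamma J^3\Big(\frac Md+N\Big)\le d\qquad\text{and}\qquad\varepsilon\le(dB\Gamma^J)^{-24J}.\tag{3}$$
Then $T^*\ge\Gamma^{J-1}$. This holds even if the optimizer sees all $NB$ individual residuals at each step.

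The hard loss is a sum of random least-squares terms with rapidly decreasing weights. To measure term $j+1$ in a direction, the optimizer must first make term $j$ almost vanish there. Otherwise the sampling noise of term $j$ hides the signal. Finding such directions requires exploring many directions of term $j$, and memory can retain only a few of the results. The exploration must therefore be repeated $\Gamma$ times at every level.

### 3.5 Complexity Analysis

**Theorem 3.5 (The speed–memory trade-off).** Fix $\delta\in(0,1)$ and let $d$ be sufficiently large in terms of $\delta$. Suppose that
$$\log d\le\ell\le d^{\delta/3},\qquad Cd\ell^2\le M\le d^{2-\delta},\qquad1\le N\le d^{1-\delta}.$$
Then, for every $B\ge1$,
$$\boxed{\,d^{\,\delta\Phi/90-1}\;\le\;T^*\;\le\;d^{\,C(1+\Phi)}\,}$$
where $C$ is an absolute constant and $\Phi$ is defined in (1).

Thus $\log T^*=\Theta_\delta(\Phi\log d)$ once $\Phi$ exceeds a constant depending on $\delta$. For $B\le\mathrm{poly}(d)$, this is $\Theta_\delta(\sqrt{\ell\log d})$.

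**Remark 3.6.** The lower bound uses the law of the noise only through Lemma A.2. Suppose instead that each reply is the population loss times $1+e$, with independent errors $e$ uniform on $[-\nu,\nu]$ and $\nu\le1/2$. The distance in that lemma is then $O(N\eta/\nu)$. So Theorem 3.4 also holds in this model of relative rounding error, with $B=O(N/\nu^2)$.

## 4 Consequences

**Polynomial accuracy.** Let $\varepsilon=d^{-c}$ for a large constant $c$, and let $B\le d$. Memory $\tilde O(d^2)$ gives $\tilde O(d^4)$ steps for every $c$. With memory $d^{2-\delta}$, the optimum is $d^{\Theta_\delta(\sqrt c)}$ steps. No fixed polynomial bounds the slowdown.

**High accuracy.** For $\ell=d^{\delta/3}$ and $B\le\mathrm{poly}(d)$, memory $d^{2-\delta}$ requires $\exp(d^{\Omega(\delta)})$ steps. With unrestricted memory, $\mathrm{poly}(d)$ steps suffice.

**The threshold.** Take $\ell=30\log^4d$, $B\le\mathrm{poly}(d)$ and $N\le d/\log^7d$, with $d$ large. Theorem 3.4 with $\Gamma=2$ and $J=\lceil\log^2d\rceil$ shows that $d^2/\log^7d$ bits require at least $d^{\log d}/2$ steps. By Theorem 3.3, $O(d^2\log^5d)$ bits allow $\tilde O(d^4)$ steps.

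**Perturbations versus examples.** Raising $N$ from $1$ to $d^{1-\delta}$ changes the exponent by at most a constant factor. Raising $B$ to $\varepsilon^{-\Omega(1)}$ makes $\Phi$ bounded, and near-linear memory then gives polynomially many steps. The superpolynomial cost therefore arises from limited memory and sampling noise together.

**Streaming regression.** A learner that sees an example can evaluate its loss. Suppose that $H\succeq I/\kappa$ with $d\le100\kappa\le2^d$, and apply Theorem 3.3(b) with $B=1$ and $\varepsilon=1/(100\kappa)$. It recovers $\theta^*$ to error $0.1$ with $O(d\log^2\kappa)$ bits and $\exp(O(\sqrt{\log\kappa\log d}))$ examples. Hence, in the question of [16], no fixed power of $\kappa$ is necessary once $\kappa$ is a sufficiently large power of $d$.

## 5 Conclusion

For batched ZO optimization of least squares, subquadratic memory has an unavoidable superpolynomial cost at high accuracy. We determined that cost up to a constant factor in the exponent.

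The result is worst-case and asymptotic, and it assumes fresh minibatches. It is compatible with the empirical gains of FZOO at moderate accuracy. It gives no lower bound for Adam or other methods that see gradients. Whether a similar bound holds with fully visible examples, or with the exact gradient oracle of [8], is not settled here.

## A Detailed Analysis of the Lower Bound

Matrix norms are operator norms, and $\Pi_V$ is the orthogonal projection onto $V$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

### A.1 Properties of Gaussian matrices

**Lemma A.1.** Let $Y$ be an $n\times m$ standard Gaussian matrix with $m\le n/2$. Let $\beta\ge1$ and $0<\rho\le1/(48\beta)$. For every integer $k\ge1$,
$$\Pr\big[\|Y\|\le\beta\text{ and }Y\text{ has at least }k\text{ singular values}\le\rho\big]\le2^{-nk}.$$

*Proof.* We may assume $k\le m$. By the usual volume bound, the set of $m\times k$ matrices with orthonormal columns contains a $(\rho/\beta)$-net of size at most $(3\beta/\rho)^{mk}$. On the stated event, some $X$ in the net satisfies $\|YX\|\le2\rho$.

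For fixed $X$, the matrix $YX$ is standard Gaussian. All its entries lie in $[-2\rho,2\rho]$ with probability at most $(2\rho)^{nk}$. A union bound gives
$$(3\beta/\rho)^{nk/2}(2\rho)^{nk}=(12\beta\rho)^{nk/2}\le2^{-nk}.\qquad\square$$

**Lemma A.2.** Let $F,F'$ be positive definite quadratic forms on a space $S$ of dimension at most $N$. Suppose that $|\sqrt F-\sqrt{F'}|\le\eta\sqrt{F'}$ on $S$, with $\eta\le1/10$. Consider $B$ independent centered Gaussian linear functionals on $S$, with variance form $F$ in one case and $F'$ in the other. The two laws have total variation distance at most $2\eta\sqrt{BN}$.

*Proof.* The eigenvalues $\lambda_i$ of $F$ relative to $F'$ satisfy $|\lambda_i-1|\le3\eta\le1/2$. The Kullback–Leibler divergence is
$$\frac B2\sum_i(\lambda_i-1-\ln\lambda_i)\le\frac B2\sum_i(\lambda_i-1)^2\le\frac92BN\eta^2.$$
Apply Pinsker's inequality. $\square$

### A.2 The hard instances

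Assume (3), and set
$$n=\lfloor d/J\rfloor,\quad m=\lfloor n/2\rfloor,\quad h=\lfloor n/(8J)\rfloor,\quad k=\lceil2M/n\rceil,\quad T_0=\Gamma^{J-1}.$$
Condition (3) gives $d\ge400J^3$. It follows that $h\ge d/(10J^2)$ and $k\le3JM/d$, and hence
$$\Gamma(k+N)\le h,\qquad2Jh+N\le m.\tag{4}$$
With $p=d+1$, define the scales
$$\beta=3\sqrt p,\quad\rho=\frac1{100JT_0^2\beta\sqrt{BN}},\quad K=\rho^{-6},\quad w_j=K^{1-j},\quad s_j=\frac{3K^{j-2}}\rho.$$
Note that $\beta\rho\le1/100$ and $s_{j+1}=3/(\rho w_j)$. By (3), $J\sqrt N\le\sqrt d/20$, so $1/\rho\le(dB\Gamma^J)^2$. Therefore
$$\varepsilon\le\rho^{12J}=K^{-2J}.\tag{5}$$

Let $A$ be a $d\times p$ standard Gaussian matrix. Split its rows into blocks $A_1,\dots,A_J$ of $n$ rows each, and a possibly empty remainder $A_{J+1}$. Let $W$ be the diagonal matrix that multiplies block $j$ by $w_j$, and put
$$F(z)=\|WAz\|^2=\sum_jw_j^2\|A_jz\|^2.$$
Write $A=[\bar A,c]$, where $c$ is the last column. Set $\alpha=1/(100\sqrt p)$ and $z(\theta)=(\theta,\alpha)$. Define
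$$H=\bar A^\top W^2\bar A/\beta^2,\qquad\theta^*=-\alpha\bar A^{-1}c.$$
An example can be written as $x=\bar A^\top Wg/\beta$ with $g\sim\mathcal N(0,I_d)$. Its residual at $\theta$ is $\langle g,WAz(\theta)\rangle/\beta$. In particular, $L(\theta)=F(z(\theta))/\beta^2$.

This is a valid instance with probability at least $0.99$, for two reasons.

- The bound $\Pr[\|A\|>\sqrt d+\sqrt p+u]\le e^{-u^2/2}$ of [22] gives $\|A\|\le\beta$, and so $H\preceq I$, except with probability $e^{-p/2}$.
- The kernel of $A$ is spanned by a uniform unit vector $v$, and $\|\theta^*\|\le\alpha/|v_p|$. The density of $v_p$ is at most $\sqrt{p/(2\pi)}$, so $\Pr[|v_p|<\alpha]\le0.008$.

Suppose, for a contradiction, that an optimizer succeeds in fewer than $T_0$ steps. Pad it to $T_0-1$ steps, and let it query its output at step $T_0$. By averaging, we can fix its seed so that
$$\Pr\big[\|A\|\le\beta\text{ and }L(\hat\theta)\le\varepsilon\big]\ge0.6.\tag{6}$$

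Let $S_t$ be the span of the vectors $z(\theta)$ over the $N$ points queried at step $t$. The residuals at that step are the values of $B$ independent Gaussian functionals on $S_t$ with variance form $F/\beta^2$.

With the seed fixed, there are finitely many possible spaces $S_t$, and almost surely none contains $v$. Let $\mathcal G$ be the event that $\|A\|\le\beta$ and $F$ is positive definite on all these spaces.

**Definition A.3 (Explored dimension).** For a set $I$ of steps, let
$$Z(I)=\bigcup_{t\in I}\{z\in S_t:F(z)\le1\}.$$
Let $r_j(I)$ be the least dimension of a linear subspace that lies within distance $s_j$ of every point of $Z(I)$. Call step $t$ *solving* if $Z(\{t\})$ contains a vector of norm greater than $s_{J+1}$.

The definition gives
$$r_j(\emptyset)=0,\qquad r_j(\{t\})\le N,\qquad r_j(I\cup I')\le r_j(I)+r_j(I').\tag{7}$$

On $\mathcal G$, if $L(\hat\theta)\le\varepsilon$, then step $T_0$ is solving. Indeed, by (5), the vector $z=z(\hat\theta)$ satisfies
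$$\frac{\|z\|}{\sqrt{F(z)}}\ge\frac\alpha{\beta\sqrt\varepsilon}\ge\frac{K^J}{300p}>3\rho^5K^J=s_{J+1}.\tag{8}$$

### A.3 Properties of the simulator

Fix a level $j\le J$, a starting step $t$ and a state $\mu$. The simulator $\mathrm{Sim}(j,t,\mu)$ runs the optimizer from state $\mu$ at step $t$ through step $T_0$. It knows all blocks other than $A_j$. It knows $A_j$ only on a subspace $V$, which is initially $\{0\}$. Define
$$F_V(z)=w_j^2\|A_j\Pi_Vz\|^2+\sum_{i\ne j}w_i^2\|A_iz\|^2,\qquad e_V(z)=w_j\|z-\Pi_Vz\|.$$
The simulator can compute both functions. At a step with query space $S$, it does the following.

1. While some $z\in S$ satisfies $e_V(z)>\rho\sqrt{F_V(z)}$, it adds $z$ to $V$ and learns $A_jz$. Call such a $z$ a *pivot*.
2. It generates the residuals using $F_V$ in place of $F$.

For measurability, take the first eligible pivot in a fixed countable dense subset of $S$. Each pivot increases $\dim(S\cap V)$, so a step has at most $N$ pivots.

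Let $q_1,\dots,q_m$ be the Gram–Schmidt orthonormalization of the first $m$ pivots. If the run has fewer pivots, complete the list afterwards by a fixed rule. Put
$$\bar V=\mathrm{span}(q_1,\dots,q_m),\qquad Y=A_j[q_1,\dots,q_m].$$
Let $U\subseteq\bar V$ be spanned by the right singular vectors of $A_j|_{\bar V}$ whose singular values are at most $\rho$.

In a simulated run, $Z$, $r_j$ and solving steps are still defined using the true form $F$.

**Lemma A.4.** For fixed $(j,t,\mu)$ and every integer $k'\ge1$,
$$\Pr[\mathcal G\text{ and }\dim U\ge k']\le2^{-nk'}.$$

*Proof.* Condition on the other blocks and on the simulator's random coins. Each $q_i$ is determined by $A_jq_1,\dots,A_jq_{i-1}$ and is orthogonal to $q_1,\dots,q_{i-1}$. Given these products, $A_j$ is still standard Gaussian on the orthogonal complement of $q_1,\dots,q_{i-1}$. So $A_jq_i$ is a fresh standard Gaussian vector. Thus $Y$ is standard Gaussian. Since $\|Y\|\le\beta$ on $\mathcal G$, Lemma A.1 applies. $\square$

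**Lemma A.5.** Fix $A\in\mathcal G$.

(a) When the simulator replies on $S$, every $z\in S$ satisfies $e_V(z)\le2\rho\sqrt{F(z)}$.

(b) Just before a pivot $z$ is added, $e_V(z)\ge(\rho/2)\sqrt{F(z)}$.

(c) The simulated state sequence and the true state sequence started from $\mu$ at step $t$ have total variation distance at most $\chi:=2T_0\beta\rho\sqrt{BN}$.

*Proof.* The triangle inequality gives
$$\big|\sqrt{F(z)}-\sqrt{F_V(z)}\big|\le\beta e_V(z).\tag{9}$$
At reply time, $e_V\le\rho\sqrt{F_V}$ on $S$. Hence $|\sqrt F-\sqrt{F_V}|\le\beta\rho\sqrt{F_V}$ on $S$. In particular $\sqrt{F_V}\le2\sqrt F$, which proves (a).

For a pivot, (9) gives $\sqrt{F(z)}\le(1/\rho+\beta)e_V(z)\le2e_V(z)/\rho$. This proves (b).

For (c), couple the runs one step at a time. While their states agree, they make the same queries. By Lemma A.2 with $\eta=\beta\rho$, their residuals can be made equal except with probability $2\beta\rho\sqrt{BN}$. Sum over at most $T_0$ steps. $\square$

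**Lemma A.6.** Fix $A\in\mathcal G$ and a run of $\mathrm{Sim}(j,t,\mu)$. Let $I=[t,u]$ be a possibly empty interval with no solving step and with $r_j(I)\le h$. Let $I^+=[t,\min\{u+1,T_0\}]$. Then
$$r_{j+1}(I^+)\le\dim U.$$

*Proof.* We first show that the number $q\le p$ of pivots added during $I$ is at most $2Jh$. We may assume $q>h$. Scale each pivot so that $F(z)=1$, and make the pivots the columns of a matrix $D$.

By Lemma A.5(b), each column is at distance at least $\rho/(2w_j)$ from the span of the earlier columns. So the product of the singular values of $D$ is at least $(\rho/(2w_j))^q$.

Every column lies in $Z(I)$. Since no step of $I$ is solving, $\sigma_1(D)\le\sqrt p\,s_{J+1}$. Since $r_j(I)\le h$, we also have $\sigma_{h+1}(D)\le\sqrt p\,s_j$. Thus
$$\Big(\frac\rho{2w_j}\Big)^q\le(\sqrt p\,s_{J+1})^h(\sqrt p\,s_j)^{q-h}.$$
Dividing by $(\sqrt p\,s_j)^q$ gives
$$\Big(\frac{\rho^2K}{2\beta}\Big)^q\le K^{(J+1-j)h}\le K^{Jh}.$$
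The base on the left is at least $\rho^3K=K^{1/2}$. Hence $q\le2Jh$.

One further step adds at most $N$ pivots. By (4), we therefore have $V\subseteq\bar V$ throughout $I^+$.

Now take $z\in Z(I^+)$ and let $y=\Pi_{\bar V}z$. Lemma A.5(a) gives $w_j\|z-y\|\le2\rho$. Since $w_j\|A_jz\|\le\sqrt{F(z)}\le1$, we get $w_j\|A_jy\|\le1+2\beta\rho\le2$. By the definition of $U$, $\|A_jy\|\ge\rho\,\mathrm{dist}(y,U)$. Consequently,
$$\mathrm{dist}(z,U)\le\frac{2\rho+2/\rho}{w_j}\le\frac3{\rho w_j}=s_{j+1}.\qquad\square$$

### A.4 Proof of Theorem 3.4

*Step 1: an interval that explores few directions at one level explores very few at the next.* For $1\le j<J$ and $t\le T_0$, let $\mathcal E_{j,t}$ be the event that some interval $I=[t,u]$ has no solving step and satisfies
$$r_j(I)\le h\qquad\text{and}\qquad r_{j+1}(I)\ge k.$$
This event is determined by $A$ and the states from step $t$ onward.

For fixed $A$, let $\pi(A,\mu)$ be its probability in the true run started from $\mu$ at step $t$. Let $\pi'(A,\mu)$ be its probability in $\mathrm{Sim}(j,t,\mu)$. The actual state $\mu_t$ may depend on $A$, but the later minibatches are fresh. Lemma A.5(c) therefore gives
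$$\Pr[\mathcal G\cap\mathcal E_{j,t}]=\mathbb E[\mathbf 1_{\mathcal G}\,\pi(A,\mu_t)]\le\chi+\sum_{\mu\in\{0,1\}^M}\mathbb E[\mathbf 1_{\mathcal G}\,\pi'(A,\mu)].$$
In a simulated run with $A\in\mathcal G$, the event forces $\dim U\ge k$, by Lemma A.6. Each summand is then at most $2^{-nk}$, by Lemma A.4. Since $nk\ge2M$ and $M\ge d$,
$$\Pr[\mathcal G\cap\mathcal E_{j,t}]\le\chi+2^{-d}.\tag{10}$$

*Step 2: success requires exploring the last level.* Let $\tau$ be the first solving step, with $\tau=\infty$ if there is none. Let $\mathcal E_0$ be the event that $\tau\le T_0$ and $r_J([1,\tau-1])\le h$.

In $\mathrm{Sim}(J,1,0)$ with $A\in\mathcal G$, this event implies $\dim U\ge r_{J+1}([1,\tau])\ge1$, by Lemma A.6. The initial state is fixed, so no union bound over states is needed. Lemmas A.4 and A.5(c) give
$$\Pr[\mathcal G\cap\mathcal E_0]\le\chi+2^{-n}.\tag{11}$$

We have $JT_0\chi=0.02$ and $JT_0\le d^J$. Since $d\ge400J^3$, the bounds (10) and (11) sum to at most
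$$0.02+d^J2^{-d}+2^{-n}<0.03.$$
By (6) and (8), there is a run in which $\mathcal G$ holds, $\tau\le T_0$, and none of the events $\mathcal E_0,\mathcal E_{j,t}$ occurs. Fix such a run.

*Step 3: counting steps.* We claim that, for $1\le j\le J$, every interval $I\subseteq[1,\tau-1]$ with $r_j(I)>h$ contains at least $\Gamma^{j-1}$ steps.

For $j=1$, the claim says that $I$ is nonempty, which follows from (7). Assume the claim for $j$, and let $r_{j+1}(I)>h$. Scan $I$ from left to right, closing a piece as soon as its value of $r_{j+1}$ is at least $k$. By (7), each closed piece and the final remainder have $r_{j+1}\le k+N$. If there are $q$ closed pieces, then (4) and (7) give
$$\Gamma(k+N)\le h<r_{j+1}(I)\le(q+1)(k+N).$$
So $q\ge\Gamma$. Since no $\mathcal E_{j,t}$ occurs, each closed piece has $r_j>h$ and hence at least $\Gamma^{j-1}$ steps. This proves the claim for $j+1$.

Since $\mathcal E_0$ does not occur, $r_J([1,\tau-1])>h$. The claim gives $\tau-1\ge\Gamma^{J-1}=T_0$, which contradicts $\tau\le T_0$.

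The coupling in Lemma A.5 matches all residuals, so the proof also applies when the optimizer sees them. $\square$

## B Detailed Analysis of Algorithm 1

The symbols $J,a,\gamma,Q$ now have the meanings given in Algorithm 1.

### B.1 Properties of the two subroutines

**Lemma B.1.** Suppose that (2) holds for $P_j$ and that its columns $r$ and $s$ are stored. Let $\zeta,\eta\in(0,1/4)$. Then $(X_j)_{rs}$ can be estimated within $\zeta$, with failure probability at most $\eta$, in
$$O\big(\lceil\zeta^{-2}\log(1/\eta)/B\rceil\big)$$
steps with $N=1$. The counters and running sums use $O(\log(1/\zeta)+\log\log(1/\eta))$ bits.

*Proof.* With $z_\pm=P_j(e_r\pm e_s)$,
$$(X_j)_{rs}=\tfrac14\big(z_+^\top Gz_+-z_-^\top Gz_-\big)+\lambda_{j+1}\langle P_je_r,P_je_s\rangle.$$
The last term is known. For $z=z_\pm$, inequality (2) gives $z^\top Gz\le8$. If $z_p=0$, replace it by $\zeta/100$. This changes $z^\top Gz$ by at most $\zeta/10$.

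Query $\theta=(z_1,\dots,z_d)/z_p$ and multiply the loss by $z_p^2$. The result has the law of $(z^\top Gz)\chi_B^2/B$. Average these results and apply the standard bound
$$\Pr[|\chi_u^2/u-1|>x]\le2e^{-ux^2/8}\qquad(0<x<1)$$
with $x=\zeta/20$. It is enough to round each summand to a multiple of $\zeta/10$. We may also cap the sum at ten times the planned number of steps, since the cap is reached only when the estimate fails. $\square$

**Lemma B.2.** Let $a\ge\log p$. The determinant of an integer matrix $R$ of order at most $p$, with $O(a)$-bit entries, can be computed with $O(p^5a)$ entry reads and $O(pa)$ bits.

*Proof.* Work modulo a prime greater than $p$. Compute $\mathrm{tr}(R^i)$ for all $i\le p$ by repeatedly multiplying each basis vector by $R$. This takes $O(p^4)$ reads and stores $O(p)$ residues. Newton's identities then give the determinant modulo that prime.

The determinant has $O(pa)$ bits. The first $O(pa)$ primes greater than $p$ therefore determine it, and each has $O(\log(pa))=O(a)$ bits. Combine the residues one at a time by the Chinese remainder theorem. $\square$

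### B.2 Proof of Proposition 3.2

For $j=0$, the matrix in (2) is $I+G/4$, so (2) holds.

Assume (2) for $j$. Since
$$2^{-b}(G+\lambda_jI)\preceq G+\lambda_{j+1}I\preceq G+\lambda_jI,$$
we have $2^{-b-1}I\preceq X_j\preceq2I$. Also $\|R_j-X_j\|\le p\gamma\le2^{-b}/20$, so
$$0.9X_j\preceq R_j\preceq1.1X_j.$$
Thus $U_j$ exists, and the singular values of $X_j^{1/2}U_j$ lie in $[0.95,1.06]$. Rounding $U_j$ changes them by at most $\sqrt2\,p\gamma<0.04$. Their squares remain in $[1/2,2]$, which proves (2) for $j+1$.

Let $v$ be the unit vector along $(\theta^*,1)$. Then $Gv=0$ and $v_p^2\ge1/2$. By (2),
$$P_JP_J^\top\succeq\tfrac12(G+\lambda_JI)^{-1}\succeq\frac{vv^\top}{2\lambda_J}.$$
The last row of $P_J$ therefore has squared norm at least $1/(4\lambda_J)$. The selected column satisfies $z_p^2\ge1/(4p\lambda_J)$ and $z^\top Gz\le2$. Hence
$$L(\hat\theta)=z^\top Gz/z_p^2\le8p\lambda_J\le\varepsilon.\qquad\square$$

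### B.3 Proof of Theorem 3.3

The entries of $P_j$ are multiples of $\gamma^j/2$, and (2) gives $\|P_j\|^2\le2/\lambda_j$. Each entry therefore has $O(Ja)$ bits. In both implementations, the optimizer halts if an inaccurate estimate makes an operation undefined or exceeds the stated budget.

**(a)** Take $b=1$, so that $J=O(\ell)$ and $a=O(\log d)$. At stage $j$, estimate each entry of the upper triangle of $X_j$ within $\gamma/2$. Round it to the nearest multiple of $\gamma$, and use the resulting symmetric matrix as $R_j$.

Apply Lemma B.1 with $\eta=1/(10Jp^2)$. All estimates are accurate with probability at least $0.9$, and Proposition 3.2 then applies. The number of steps is $O(d^2\ell\lceil d^2\log d/B\rceil)$. Storing the current matrices takes $O(d^2\ell\log d)$ bits.

**(b)** Take
$$b=\Big\lceil\min\big\{\ell,\ \max\{\sqrt{\ell\log d},\ \tfrac12\log B\}\big\}\Big\rceil.$$
Then $b\ge\log d$, $a=O(b)$, $J=O(1+\Phi)$ and $Ja=O(\ell)$.

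*The recursion.* Let $R_{[i]}$ be the leading $i\times i$ submatrix of $R_j$. Column $i$ of $U_j$ is
$$R_{[i]}^{-1}e_i\Big/\sqrt{(R_{[i]}^{-1})_{ii}},$$
padded with zeros. Each entry on or above the diagonal is thus a cofactor of $R_{[i]}$ divided by $\sqrt{\det R_{[i]}\det R_{[i-1]}}$, where the empty determinant is 1.

The matrix $R_j/\gamma$ has integer entries of $O(a)$ bits. So three applications of Lemma B.2, followed by integer arithmetic on $O(pa)$ bits, give any rounded entry of $U_j$ exactly.

To compute a column of $P_{j+1}$, accumulate the corresponding combination of columns of $P_j$, one term at a time. To read an entry of $R_j$, compute the two required columns of $P_j$ recursively. Then apply Lemma B.1 with $\zeta=\gamma/Q$ and round with the shift $\xi_j$. To produce the output, compute the columns of $P_J$ in turn and retain the best.

*Cost.* A column of $P_{j+1}$ requires $O(p^6a)$ estimates and $O(p^6a)$ columns of $P_j$. Since $a=O(d)$, the total number of estimates is at most some $E=d^{O(J)}$. Set $\eta=1/(10E)$. Each estimate then takes $d^{O(1)}\lceil4^b/B\rceil$ steps.

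If $\frac12\log B\ge\sqrt{\ell\log d}$, then $4^b/B\le4$. Otherwise $\sqrt{\ell\log d}\le3\Phi\log d$, and so $4^b\le4d^{6\Phi}$. In both cases the total number of steps is $d^{O(1+\Phi)}$.

Each recursion level holds a constant number of columns and determinant workspaces, using $O(d\ell)$ bits. There are $J=O(\ell)$ levels, so the memory is $O(d\ell^2)$.

*Correctness.* Consider the exact matrices defined by Algorithm 1. The matrix $X_j$ depends only on the instance and on $\xi_0,\dots,\xi_{j-1}$. For each entry, the probability that $(X_j)_{rs}/\gamma+\xi_j$ lies within $1/Q$ of an integer is at most $3/Q$. With probability at least $1-3Jp^2/Q=0.97$, this happens for no entry at any stage.

On that event, every estimate with error at most $\zeta$ rounds to exactly $(R_j)_{rs}$. Until the first inaccurate estimate, the recursion therefore reproduces the exact matrices. The probability of any inaccurate estimate is at most $E\eta=0.1$. By Proposition 3.2, the optimizer succeeds with probability at least $0.87$. $\square$

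## C Proof of Theorem 3.5

The upper bound is Theorem 3.3(b). For the lower bound, take
$$\Gamma=\lceil d^{\delta/3}\rceil,\qquad J=\lfloor\Phi/30\rfloor.$$

If $J<2$, the claimed bound is below 1. At least one step is necessary, as the instances $H=I$, $\theta^*=\pm e_1$ show.

Suppose that $J\ge2$. Since $J\le\sqrt\ell\le d^{\delta/6}$,
$$100\,\Gamma J^3(M/d+N)\le400\,d^{1-\delta/6}\le d$$
for large $d$. Moreover, (1) gives $\Phi\log B\le\ell$ and $\Phi^2\log d\le\ell$. Hence
$$24J\log(dB\Gamma^J)\le24J\log B+48J^2\log d\le\Big(\frac{24}{30}+\frac{48}{900}\Big)\ell\le\ell.$$
Both conditions in (3) hold. Theorem 3.4 gives
$$T^*\ge\Gamma^{J-1}\ge d^{(\delta/3)(\Phi/30-2)}\ge d^{\,\delta\Phi/90-1}.\qquad\square$$
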